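# Smoothed complexity of path-following barrier and penalty methods for convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following Newton methods based on logarithmic and power barriers (including SUMT), the exponential penalty and power losses of degree $p>2$ are analysed for convex programs with a bounded feasible set and a Slater point. The normalized objective is perturbed by a truncated Gaussian linear term of size $\sigma$; the constraints are not perturbed. Self-concordance, strong convexity, linear independence of active gradients and strict complementarity are not assumed. For $C^4$ data and a start near the path, the expected number of Newton steps per digit of accuracy is $\sigma^{-1}$ times a polynomial in the dimensions, the radius of the feasible set and bounds on the derivatives. For linear constraints and a convex quadratic objective the dependence on $\sigma$ improves to $\sigma^{-1/4}$ for SUMT. For the exponential penalty it becomes $\sigma^{-1/2}$ up to logarithms, and the number of constraints then enters only logarithmically. These exponents, and those of all power barriers and power losses considered, are optimal among methods whose polygonal trajectory stays in a wide neighborhood of the path.

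**AMS Subject Classifications:** 90C25, 90C51, 49M15, 65K10, 68Q25

**Key words:** barrier methods, penalty methods, SUMT, Newton's method, path-following, convex programming, smoothed complexity

## 1 Introduction

Polynomial bounds for path-following methods are usually derived from self-concordance (Nesterov/Nemirovskii [15]). This approach gives no such bound for the inverse barrier of Fiacco/McCormick [10] (SUMT), for the exponential penalty or for power losses. Nor does it cover the logarithmic barrier on general smooth convex data.

Al-Mutairi, Grossmann and Vu Kim Tuan [1] treated these methods together by direct estimates. For linear constraints they proved that Newton's method converges within a radius proportional to the barrier-penalty parameter $s$, so that one Newton step per parameter level suffices. Their theorem needs a strongly convex objective, linearly independent active gradients and strict complementarity. The initial level and the admissible reduction factor depend on the instance in a way that is not quantified. Hence it leaves open whether the methods are efficient in the sense of complexity theory.

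We answer this question in the smoothed model of Spielman/Teng [16], perturbing only the linear term of the objective. Consider a problem with $n$ variables and $m$ constraints, normalized as in A1 and A2 below. From a start near the path, Theorem 3 bounds the expected number of Newton steps per unit of $\ln(1/s)$ by the following quantities, up to a factor that depends only on the method.

| data | method | steps |
|---|---|---|
| smooth convex (case S) | all those of Section 2 | $m^{3/2}n^{1/2}LR\,\sigma^{-1}$ |
| linear constraints (case L) | $p$-th power barrier | $m^{1/2}\sigma^{-p/(2p+2)}$ |
| linear constraints (case E) | exponential penalty | $n^{1/2}\sigma^{-1/2}\ln^{9/4}(2m/\sigma)$ |
| linear constraints (case L) | $p$-th power loss, $p>2$ | $(m/\sigma)^{p/(2p-2)}$ |

Theorem 4 shows that the last three exponents of $\sigma$ are optimal for methods whose polygonal trajectory stays in a wide neighborhood of the path. Corollary 2 covers the algorithm of [1] with a constant reduction factor. Corollary 3 provides a start from the Slater point after a small regularization.

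Asymptotic analyses, such as those of Cominetti/San Martín [8] and Wright [19], describe the end of the path. That nondegeneracy is generic goes back to Spingarn/Rockafellar [17], but genericity gives no iteration count. The global bounds of den Hertog/Roos/Terlaky [12] for inverse barriers are not polynomial in the input length. Bounds of order $\varepsilon^{-2/3}$ for the accuracy $\varepsilon$ are known for exponential smoothing (Carmon et al. [7]) and for the logarithmic barrier on smooth convex programs (Hamad/Hinder [11]). These are worst-case bounds, whereas ours are expectations and are logarithmic in $1/\varepsilon$.

The smoothed analysis in [9] concerns interior-point methods that are already polynomial. For the simplex method, Bach/Huiberts [4] obtained the dependence $\sigma^{-1/2}$ with a perturbed constraint matrix, and [5] treats an unperturbed matrix.

Our main tool, Theorem 1, says that at a randomly tilted minimizer the Hessian dominates, on average, the Hessian of any fixed convex function with a sufficiently small gradient. Suitable test functions then supply the curvature that the barrier or penalty lacks. The proof uses Stein's integration by parts [18]; a related trace estimate for smoothed support functions appears in [2].

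Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable. We consider

$$f_c(x):=f(x)+c^Tx\to\min\quad\text{subject to}\quad x\in G:=\{x: g_i(x)\le0,\ i=1,\dots,m\},\tag{1.1}$$

with optimal value $f_c^*$, under two standing assumptions.

**A1.** There are $\hat x$ and $R\ge1$ with $g_i(\hat x)\le-1$ for all $i$ and $\|x-\hat x\|\le R$ on $G$.

**A2.** The vector $c$ has the distribution $N(0,\sigma^2I)$, $0<\sigma\le1$, conditioned on a Borel set $\mathcal C$ of probability at least $1/2$. For all $c\in\mathcal C$ we have $f_c(\hat x)-f_c^*\le1$.

These assumptions fix the scale against which $\sigma$ is measured. For example, A2 holds with $\mathcal C=\{\|c\|\le\sigma\sqrt{2n}\}$ if $f(\hat x)-\min_Gf\le1/2$ and $\sigma R\sqrt{2n}\le1/2$. Three cases are distinguished.

**Case S.** The data are $C^4$. On the ball of radius $5R$ about $\hat x$, the first, second and fourth derivatives of the $g_i$ and the fourth derivative of $f$ have operator norm at most $L$, where $L\ge1$.

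**Case L.** Here $g_i(x)=a_i^Tx-b_i$ with $\|a_i\|=1$. Either $f$ is convex quadratic (possibly linear), or, as in [1], it is $\mu$-strongly convex with an $L_f$-Lipschitz Hessian. In the latter case the initial level is required to satisfy $s_0\le\mu^3/L_f^2$.

**Case E.** This is case L with the exponential penalty, for which a finer analysis is given.

## 2 Basic properties of the perturbed barrier-penalty path

Following [1], a method is described by a generating function $\psi\ge0$, continuously differentiable on its domain $(-\infty,0)$ or $\mathbb R$. We assume that $J:=\{\psi>0\}$ is an interval which $\psi$ maps onto $(0,\infty)$. On $J$ let $\psi$ be $C^2$, with $\psi'>0$ and

$$2-q\le\frac{\psi\,\psi''}{(\psi')^2}\le2\qquad\text{for some } q\in[0,2).\tag{2.1}$$

In particular, $\psi$ is convex. All examples in [1] except the quadratic loss satisfy these conditions:

- logarithmic barrier: $\psi(r)=|r|^{-1}$, $q=0$;
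- $p$-th power barrier, $p>0$ (SUMT for $p=1$): $\psi(r)=|r|^{-p-1}$, $q=p/(p+1)$;
- exponential penalty: $\psi(r)=e^r$, $q=1$;
- $p$-th power loss, $p>2$: $\psi(r)=\max\{0,r\}^{p-1}$, $q=p/(p-1)$.

Constants $C$ and those in $O(\cdot)$ depend only on $\psi$ and $q$, unless stated otherwise.

On $J$ put $\rho:=\psi/\psi'$ and $w:=\psi^2/\psi'$. For $\eta\in(0,1]$ let $r_*:=\psi^{-1}(\eta)$, $\rho_*:=\rho(r_*)$, $w_*:=w(r_*)$ and

$$k_\eta(r):=\frac{w_*}{(\rho_*+|r-r_*|)^2},\qquad\text{so that}\qquad k_\eta\le\psi'(r_*),\quad\int_{\mathbb R}k_\eta=2\eta .$$

Four properties will be needed.

**a)** *If $r\in J$ and $|r'-r|\le t\rho(r)$ with $t\le1/2$, then $r'\in J$, and both $\psi(r')/\psi(r)$ and $\psi'(r')/\psi'(r)$ equal $1+O(t)$.*

This follows from $|\rho'|\le1$, $(\ln\psi)'=1/\rho$ and $0\le(\ln\psi')'\le2/\rho$. An endpoint of $J$ cannot be reached, because $\ln\psi$ is unbounded there.

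**b)** *The function $w$ is nondecreasing, and $w_*\ge\eta^q/C$.*

Indeed, (2.1) states that $0\le d\ln w/d\ln\psi\le q$.

**c)** *We have $\psi'(r)\le Ck_\eta(r)$ for $r\le r_*+\rho_*/2$.*

For $r\ge r_*-\rho_*$ use a) and the monotonicity of $\psi'$. By (2.1), $1/\psi$ is convex on $J$, and its tangent at $r_*$ gives

$$\psi(r_*-t)\le w_*/(\rho_*+t),\qquad t\ge0.\tag{2.2}$$

For $r<r_*-\rho_*$ take $t=(r_*-r)/2$. Then $\psi'(r)\le\psi(r+t)/t\le w_*/t^2\le16k_\eta(r)$.

**d)** *The functions $|r|\psi(r)$, $(1+r^2)\psi'(r)$ and $w$ are bounded on each sublevel set of $\psi$. Moreover $(1+r^2)k_\eta(r)\le C$.*

The first statement follows from b), c) and (2.2) with $\eta=1$. For the second, note that $(1+|r|)\sqrt{k_\eta(r)}\le(1+|r_*|)\sqrt{\psi'(r_*)}+\sqrt{w_*}$.

With a primitive $\Phi$ of $\psi$, the auxiliary problems are

$$F(x,s):=f_c(x)+s\sum_i\Phi(g_i(x)/s)\to\min,\qquad x\in B:=\{x:g_i(x)\in\operatorname{dom}\psi\ \ \forall i\}.$$

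At a point $(x,s)$ write $r_i:=g_i(x)/s$ and $u_i:=\psi(r_i)$. The Hessian of $F$ with respect to $x$ is $H=H_1+H_2$, where

$$H_1=\nabla^2f+\sum_iu_i\nabla^2g_i,\qquad H_2=s^{-1}\sum_i\psi'(r_i)\nabla g_i\nabla g_i^T .$$

If $H$ is positive definite, let $|h|_{x,s}:=(h^THh/s)^{1/2}$ and $\ell_i:=\nabla g_i^TH^{-1}\nabla g_i/s$. Then

$$|\nabla g_i^Th|/s\le\sqrt{\ell_i}\,|h|_{x,s},\qquad s^{-1}\nabla g_i\nabla g_i^T\preceq\ell_iH,\qquad\psi'(r_i)\ell_i\le1.\tag{2.3}$$

A minimizer of $F(\cdot,s)$ is denoted by $x(s)$, and $y_i(s):=u_i(x(s),s)$. It is unique if its Hessian is positive definite.

**Lemma 1** *There are constants $C_0\ge1$ and $Y\ge\max\{1,\psi(-1)\}$ with the following property. For $c\in\mathcal C$ and $s\le1/(C_0m)$ a minimizer exists, and every minimizer satisfies*

$$\sum_iy_i(s)\le Y,\qquad g_i(x(s))\le1,\qquad\|x(s)-\hat x\|\le2R,\qquad f_c(x(s))\le f_c^*+Cms .$$

**Proof:** If $\operatorname{dom}\psi=\mathbb R$, then $\Phi$ grows superlinearly, and $\max_ig_i$ grows at least linearly by A1. All terms of $F$ have affine minorants, so $F$ is coercive. If $\operatorname{dom}\psi=(-\infty,0)$, then a) gives $\rho(r)\le2|r|$. Hence $\psi=w/\rho\ge1/(C|r|)$ near $0$, and $F$ tends to infinity at the boundary of the bounded set $B$. Thus a minimizer $x$ exists.

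By A1 and A2 the optimal multipliers of (1.1) have sum at most $1$. Therefore $f_c(x)\ge f_c^*-s\sum_i\max\{r_i,0\}$. The point $x$ minimizes the Lagrangian $f_c+\sum_iy_ig_i$. Comparison with $\hat x$ gives, for $s\le1/m$,

$$\sum_iy_i\le1+s\sum_i\big(\max\{r_i,0\}-\psi(r_i)r_i\big)\le1+C+\tfrac12\sum_iy_i .\tag{2.4}$$

Here we used $\max\{r,0\}-\psi(r)r\le C+\psi(r)/2$, which is clear for $r\ge-1/2$ and follows from d) otherwise. This defines $Y$.

Now $r_i\le\psi^{-1}(Y)$, so $g_i(x)\le1$ for a suitable $C_0$. Then $(x+\hat x)/2\in G$, which gives the third bound. Comparing the Lagrangian at $x$ and at a solution of (1.1) yields $f_c(x)-f_c^*\le s\sum_iy_i|r_i|\le Cms$. ■

From now on $s\le s_0\le1/(C_0m)$. Let $V\ge1$ be such that $\sum_i\psi'(r_i)r_i^2\le V^2$ whenever $\sum_i\psi(r_i)\le Y$. By d) we can always take $V=C\sqrt m$. For the power functions $\psi'(r)r^2$ is a multiple of $\psi^q$, and for the exponential penalty it equals $\psi\ln^2\psi$. In these cases we take

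$$V=Cm^{(1-q)/2}\ \text{(power barrier)},\qquad V=C\ln(2m)\ \text{(exponential)},\qquad V=C\ \text{(power loss)}.\tag{2.5}$$

We use the universal barrier of [15, Chapter 2]. Every bounded open convex set $P\subset\mathbb R^n$ carries a smooth function $W$ with positive definite Hessian which tends to infinity at $\partial P$ and satisfies, for $x,z\in P$ and an absolute constant $C$,

$$\nabla W(x)^T(z-x)\le Cn,\qquad\{x+h:h^T\nabla^2W(x)h<1\}\subset P.\tag{2.6}$$

**Theorem 1** *Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $F_0,W$ be convex $C^2$ functions on $\Omega$, with $\nabla W$ bounded. Let $c=\sigma\xi$ with $\xi$ standard normal, and put $\mathcal R:=-\nabla F_0(\Omega)$. For almost every $c\in\mathcal R$ the function $F_0(x)+c^Tx$ has a unique minimizer $x_c$, the matrix $\nabla^2F_0(x_c)$ is positive definite, and*

$$\mathbb E\Big[1_{\mathcal R}(c)\operatorname{tr}\big(\nabla^2W(x_c)\,\nabla^2F_0(x_c)^{-1}\big)\Big]\le\frac1\sigma\,\mathbb E\sup_{x\in\Omega}\xi^T\nabla W(x).\tag{2.7}$$

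**Proof:** The first statements follow from Sard's theorem for the $C^1$ map $\nabla F_0$.

Let $\Xi$ be the universal barrier of $\Omega$, and let $\theta>0$. For every $c\in\mathbb R^n$ the function $F_0+\theta\Xi+c^Tx$ has a unique minimizer $x_\theta(c)$. It is $C^1$ in $c$ with derivative $-H_\theta^{-1}$, where $H_\theta$ is the Hessian at this minimizer. The bounded vector field $v(c):=\nabla W(x_\theta(c))$ therefore satisfies

$$-\operatorname{div}v=\operatorname{tr}(\nabla^2W\,H_\theta^{-1})\ge0 .$$

For a smooth compactly supported $\chi$, integration by parts gives

$$\mathbb E[-\chi\operatorname{div}v]=\mathbb E[\nabla\chi^Tv]-\sigma^{-2}\,\mathbb E[\chi\,c^Tv].$$

Let $0\le\chi\le1$ tend to $1$ with $\nabla\chi\to0$ uniformly. By Fatou's lemma and the symmetry of $\xi$, the expectation of $\operatorname{tr}(\nabla^2W H_\theta^{-1})$ is at most the right side of (2.7).

If $c\in\mathcal R$ and $\nabla^2F_0(x_c)$ is positive definite, the implicit function theorem shows that $x_\theta(c)\to x_c$ as $\theta\to0$. A second application of Fatou's lemma completes the proof. ■

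Define

$$T_\eta(x,s):=\sum_ik_\eta(r_i)\ell_i\ \ \text{(cases S, L)},\qquad T_\eta(x,s):=\eta\max_i\frac{\ell_i}{(1+|r_i|)^2}\ \ \text{(case E)} .$$

Put $\kappa:=mL\sqrt n$ in case S, $\kappa:=m$ in case L, and $\kappa:=n\sqrt{\ln(2m)}$ in case E.

**Corollary 1** *For each fixed $s\le s_0$ the matrix $H(x(s),s)$ is almost surely positive definite, and*

$$\mathbb E\,T_\eta(x(s),s)\le C\kappa\eta/\sigma,\qquad\mathbb E\,\|H(x(s),s)^{-1}\|\le6R\sqrt n/\sigma.$$

**Proof:** We apply Theorem 1 to $F_0=F(\cdot,s)-c^Tx$. Conditioning on $\mathcal C$ costs at most a factor $2$. By Lemma 1, the set $\Omega:=B\cap\{\|x-\hat x\|<3R\}$ contains $x(s)$. The choice $W=\|x-\hat x\|^2/2$ gives the second estimate.

In cases S and L take $W=s\sum_i\Gamma(g_i/s)$, where $\Gamma'(r)=\int_{-\infty}^rk_\eta$. Since $\Gamma'\ge0$ and the $g_i$ are convex, $\operatorname{tr}(\nabla^2WH^{-1})\ge T_\eta$. Since $\Gamma'\le2\eta$, the product $\xi^T\nabla W$ is at most $2\eta mL\|\xi\|$ in case S and at most $2\eta\sum_i|a_i^T\xi|$ in case L.

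In case E take $\Omega=\{x:r_i<\ln Y+1\ \forall i\}$, and let $W$ be the universal barrier of $P=\{x:r_i<\ln Y+2\ \forall i\}$. Both sets are bounded because $G$ is. The inclusion in (2.6) implies $\nabla^2W\succeq a_ia_i^T/(s^2(\ln Y+2-r_i)^2)$ for each $i$. Thus $\operatorname{tr}(\nabla^2WH^{-1})\ge T_\eta/(C\eta s)$.

For $x\in\Omega$ the point $x+s\xi/\max_i|a_i^T\xi|$ lies in $P$. Hence $\xi^T\nabla W(x)\le Cn\max_i|a_i^T\xi|/s$. Finally, $\mathbb E\max_i|a_i^T\xi|\le\sqrt{2\ln(2m)}$. ■

## 3 Newton's method for the perturbed auxiliary problems

This section is deterministic. It converts the quantities of Corollary 1 into a radius of convergence.

Fix $\eta_0\in(0,1]$. Let $\omega:=\min\{3,2^{2/q}\}$, with $\omega=3$ for $q=0$. Note that $\omega>2$. For $j=0,1,\dots$ put $\eta_j:=\eta_0\omega^{-j}$ and $\delta_j:=\delta_02^{-j}$, where

$$\delta_0:=\frac{\eta_0^{q/2}}{C_1}\ \ \text{(cases S, L)},\qquad\delta_0:=\frac{\sqrt{\eta_0}}{C_1\ln(em/\eta_0)}\ \ \text{(case E)}.$$

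By b), the constant $C_1$ can be chosen such that for all $j$ we have $\delta_j\le1$ and

$$\delta_j^2\le w(\psi^{-1}(\eta_j))\ \ \text{(cases S, L)},\qquad\delta_j\le\frac{\sqrt{\eta_j}}{4\ln(em/\eta_j)}\ \ \text{(case E)}.\tag{3.1}$$

Let $M:=mL$ in case S and $M:=0$ otherwise. With a small $\gamma>0$ define

$$\Theta_j(x,s):=\gamma^{-1}T_{\eta_j}(x,s)+M\delta_j\|H(x,s)^{-1}\|,$$

and set $\Theta_j:=\infty$ if $H$ is singular. Within this section the constants do not depend on $\gamma$.

We call $(x,s)$ *admissible* if $x\in B$, all $u_i\le2Y+1$ and, in case S, $\|x-\hat x\|\le3R$. The notation $H'=(1+O(\gamma))H$ refers to the Loewner order.

**Lemma 2** *Let $\gamma$ be sufficiently small, and let $(x,s)$ be admissible with $\Theta_j(x,s)\le2$. Suppose that $|z-x|_{x,s}\le\gamma\delta_j$ and $s'=se^{-\tau}$ with $0\le\tau\le\gamma\delta_j$. Then $z\in B$ and, with primes marking values at $(z,s')$,*

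$$H'=(1+O(\gamma))H,\qquad|u_i'-u_i|\le C\gamma(u_i+\eta_j),\qquad\Theta_j'\le(\tfrac32+O(\gamma))\Theta_j\le2\Theta_j .$$

*In case S also $\|z-x\|\le2\gamma$.*

**Proof:** Write $h=z-x$, $\delta=\delta_j$ and $\eta=\eta_j$. We have $T_\eta\le2\gamma$. In case S moreover

$$H\succeq\tfrac12M\delta I,\qquad\|h\|^2\le2\gamma^2\delta s/M\le2\gamma^2 .\tag{3.2}$$

The second-order Taylor remainder of $g_i/s$ is then at most $L\|h\|^2/(2s)\le\gamma^2\delta$, and in the other cases it vanishes. With (2.3) this gives

$$|r_i'-r_i|\le C\gamma\delta\,(\sqrt{\ell_i}+|r_i|+1).\tag{3.3}$$

*The coefficients in cases S and L.* From $k_\eta(r_i)\ell_i\le2\gamma$, d) and (3.1) we obtain, for every $i$,

$$|r_i'-r_i|\le C\gamma\delta/\sqrt{k_\eta(r_i)}\le C\gamma(\rho_*+|r_i-r_*|).\tag{3.4}$$

Hence $k_\eta$ varies by a factor $1+O(\gamma)$ between $r_i$ and $r_i'$.

Let $r_i\ge r_*$. Then (3.3), (2.3), d) and $\delta^2\le w_*\le w(r_i)$ yield

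$$|r_i'-r_i|\le C\gamma\delta/\sqrt{\psi'(r_i)}\le C\gamma\rho(r_i).$$

By a), $r_i'\in J$, and both $\psi$ and $\psi'$ change by a factor $1+O(\gamma)$.

Let $r_i<r_*$. Then (3.4) gives $r_i'\le r_*+\rho_*/2$, so $r_i'\in\operatorname{dom}\psi$. By c), $\psi'\le Ck_\eta(r_i)$ between $r_i$ and $r_i'$. Using (3.4) and $w_*\psi'(r_*)=\eta^2$ we find

$$|u_i'-u_i|\le C\gamma\delta\sqrt{\psi'(r_*)}\le C\gamma\min\{\delta,\eta\}.\tag{3.5}$$

By (2.3), these indices contribute at most $CT_\eta H\preceq C\gamma H$ to $H_2$, with the old as well as with the new coefficients.

*The coefficients in case E.* Let $\Lambda=4\ln(em/\eta)$. By (3.3) and (3.1),

$$|r_i'-r_i|\le C\gamma(1+|r_i|)/\Lambda .$$

In particular, $1+|r_i|$ changes by a factor $1+O(\gamma)$. If $r_i\ge-\Lambda$, admissibility gives $|r_i'-r_i|\le C\gamma$. If $r_i<-\Lambda$, then $r_i'\le r_i/2$ and $|u_i'-u_i|\le C\gamma|r_i|e^{r_i/2}\le C\gamma\eta$. Relative to $H$, the latter indices contribute to $H_2$ at most

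$$\sum_{r_i<-\Lambda}\ell_ie^{r_i/2}\le C\gamma\,(m/\eta)\,e^{-\Lambda/4}\le C\gamma .$$

In all cases, therefore, $z\in B$ and the bound on $u_i'-u_i$ holds. Replacing $\psi'(r_i)/s$ by $\psi'(r_i')/s'$ changes $H_2$ by $O(\gamma)H$.

*The derivatives of the data.* In cases L and E only $\nabla^2f$ can change. If $f$ is not quadratic, the change has norm at most $L_f\|h\|\le L_f\gamma\sqrt{s/\mu}\le\gamma\mu$. Thus $H'=(1+O(\gamma))H$, and the estimate for $\Theta_j'$ follows.

Consider case S. Each gradient $\nabla g_i$ changes by at most $L\|h\|$. Because $|(a+b)^2-a^2|\le\gamma a^2+2b^2/\gamma$, the effect on $H_2$ is

$$O(\gamma)H+O\big(mL^2\|h\|^2/(\gamma s)\big)I .$$

By (3.5), replacing $u_i$ by $u_i'$ changes $H_1$ by $O(\gamma)H+O(\gamma mL\delta)I$.

For the Hessians of the data we use a known consequence of convexity (cf. [14]). Let $g$ be one of $f,g_1,\dots,g_m$, let $\|v\|=1$, and put $\phi(t)=v^T\nabla^2g(x+th)v$. For $|t|\le1/\gamma$ we have $\phi\ge0$ and $|\phi''|\le L\|h\|^2$. Taylor's formula at $t=\pm1/\gamma$ gives $|\phi'(0)|\le\gamma\phi(0)+L\|h\|^2/(2\gamma)$, whence

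$$|\phi(1)-\phi(0)|\le\gamma\phi(0)+L\|h\|^2/\gamma .$$

The effect on $H_1$ is $O(\gamma)H+O(mL\|h\|^2/\gamma)I$. By (3.2) and $M=mL$, each of the three multiples of $I$ is $O(\gamma)H$. This proves $H'=(1+O(\gamma))H$.

Finally, $\ell_i'\le(1+O(\gamma))\big(\tfrac32\ell_i+3L^2\|h\|^2\|H^{-1}\|/s\big)$. Together with $k_\eta\le C$ and (3.2) this gives

$$T_\eta'\le(\tfrac32+O(\gamma))T_\eta+C\gamma^2M\delta\|H^{-1}\|,$$

and the estimate for $\Theta_j'$ follows. ■

Suppose that $H(x(s),s)$ is positive definite. Write $|\cdot|_s$ for the norm at $(x(s),s)$, and let $Q(s,d):=\{z:|z-x(s)|_s\le d\}$, $0<d\le1$. This ball is called *regular* if each of its points $z$ lies in $B$ and satisfies

$$\tfrac{10}{11}H(x(s),s)\preceq H(z,s)\preceq\tfrac{11}{10}H(x(s),s),\qquad\frac12\le\frac{u_i(z,s)+\eta_0}{y_i(s)+\eta_0}\le2\quad\forall i,\tag{3.6}$$

and, in case S, $\|z-x(s)\|\le1$. By Lemma 1, the points of a regular ball are admissible. Put

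$$\beta:=\gamma/10,\qquad\tau_j:=\beta\delta_j/(4V).$$

**Theorem 2** *Let $c\in\mathcal C$, and let $\gamma$ be sufficiently small.*

*(i) If $x$ lies in a regular ball about $x(s)$, its Newton iterate $x^+$ satisfies $|x^+-x(s)|_s\le\frac14|x-x(s)|_s$. Moreover*

$$f_c(x)\le f_c^*+Cms,\qquad g_i(x)\le Cs\quad\forall i.\tag{3.7}$$

*(ii) Let $\Theta_j(x(s),s)\le2$ and $s'=se^{-\tau}$ with $0\le\tau\le\tau_j$. Then $Q(s',2\beta\delta_j)$ is regular, and*

$$|x(s')-x(s)|_s\le\beta\delta_j/2,\qquad|\cdot|_{s'}\le\tfrac43|\cdot|_s,\qquad\Theta_j(x(s'),s')\le2\Theta_j(x(s),s).$$

**Proof:** (i) Let $\bar H$ be the mean of the Hessian over the segment from $x(s)$ to $x$. Then

$$x^+-x(s)=H(x,s)^{-1}\big(H(x,s)-\bar H\big)(x-x(s)).$$

By (3.6) the contraction factor is at most $\frac{11}{10}(\frac{11}{10}-\frac{10}{11})<\frac14$.

Admissibility gives $g_i(x)\le Cs$. By (3.6), $F(x,s)\le F(x(s),s)+s$. By convexity and (2.3), the barrier-penalty term at $x$ lies below its value at $x(s)$ by at most

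$$s\sum_iy_i\sqrt{\ell_i}\le s\sum_{y_i>0}\sqrt{w(r_i)}\le Cms,$$

where all quantities are taken at $x(s)$. Now Lemma 1 yields (3.7).

(ii) By Lemma 2, the Hessians and local norms on $Q(s,\gamma\delta_j)$, for all levels between $s'$ and $s$, agree up to a factor $1+O(\gamma)$. By the implicit function theorem the path continues as a $C^1$ function of $\tau$ as long as it stays inside this ball. Its derivative satisfies $H\dot x=-\sum_i\psi'(r_i)r_i\nabla g_i$. Cauchy's inequality gives $\dot x^TH\dot x\le V(s\,\dot x^TH\dot x)^{1/2}$ at the current level $s$, so $\dot x$ has local norm at most $V$.

The path therefore moves at most $2V\tau_j=\beta\delta_j/2$ in the initial norm and cannot leave the ball. It follows that $Q(s',2\beta\delta_j)\subset Q(s,\gamma\delta_j)$. The remaining statements result from Lemma 2, applied with center $x(s)$ to $x(s')$ and to the points of $Q(s',2\beta\delta_j)$. ■

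We now fix $\gamma$, depending only on $\psi$ and $q$.

## 4 Path-following with adaptive parameter reduction

At a fixed level, small radii of convergence are unlikely, but the path may still meet them. The following rule shortens the parameter step where this happens. Each iteration needs one factorization of $H$, which serves both the Newton step and the evaluation of $\Theta_j$.

**Adaptive Newton path-following algorithm**

*Step 1:* Choose $\varepsilon\in(0,s_0)$ and a point $x_0$ in a regular ball $Q(s_0,d)$ with $d\le\beta\delta_0$. Set $k:=0$ and $j:=0$.

*Step 2:* Compute $x_{k+1}:=x_k-H(x_k,s_k)^{-1}\nabla_xF(x_k,s_k)$.

*Step 3:* If $\Theta_j(x_k,s_k)\le1$ (a *success*), set $s_{k+1}:=s_ke^{-\tau_j}$ and then $j:=\max\{j-1,0\}$. Otherwise (a *failure*) set $s_{k+1}:=s_k$ and $j:=j+1$.

*Step 4:* Set $k:=k+1$. Stop if $s_k\le\varepsilon$; otherwise return to Step 2.

**Theorem 3** *Assume A1, A2 and the conditions on $\psi$ from Section 2. Let $s_0\le1/(C_0m)$, $\eta_0:=\sigma/\kappa$ and $t_*:=\ln(s_0/\varepsilon)$. The algorithm almost surely stops at a point $x\in B$ with*

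$$f_c(x)\le f_c^*+Cm\varepsilon,\qquad g_i(x)\le C\varepsilon\quad\forall i.\tag{4.1}$$

*The number $k^*$ of Newton steps satisfies*

$$\mathbb E\,k^*\le C(1+t_*)\cdot\begin{cases}m^{3/2}n^{1/2}LR\,\sigma^{-1}&\text{in case S},\\[2pt] V\,(m/\sigma)^{q/2}&\text{in case L},\\[2pt] (n/\sigma)^{1/2}\ln^{9/4}(2m/\sigma)&\text{in case E}.\end{cases}\tag{4.2}$$

**Proof:** We first show by induction that $x_k$ lies in a regular ball $Q(s_k,d)$ with $d\le\beta\delta_j$, where $j$ is the current index.

By Theorem 2 (i), $x_{k+1}\in Q(s_k,d/4)$. This settles the case of a failure. After a success, Lemma 2 with center $x_k$ shows that $\Theta_j(x(s_k),s_k)\le2$. By Theorem 2 (ii), the ball $Q(s_{k+1},\beta\delta_j)$ is regular and

$$|x_{k+1}-x(s_{k+1})|_{s_{k+1}}\le\tfrac43\big(\tfrac14+\tfrac12\big)\beta\delta_j=\beta\delta_j .$$

A success does not increase $j$, so the induction is complete. On termination, (3.7) gives (4.1).

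Let $N_f$ be the number of failures. There are at most $1+t_*/\tau_0$ successes with $j=0$. Every other success reverses an increase of $j$. Hence

$$k^*\le1+t_*/\tau_0+2N_f.\tag{4.3}$$

Next we bound $N_f$ in terms of the exact path. Write $s=s_0e^{-t}$ and $\Theta_j(t):=\Theta_j(x(s),s)$. A failure with index $j$ at time $t$ implies $\Theta_j(t)>1/2$, since otherwise Lemma 2 with center $x(s)$ would give a success. By Theorem 2 (ii) it then follows that

$$\Theta_j(t')>1/4\qquad\text{for all } t'\in[t-\tau_{j+1},t]\ \text{with}\ t'\ge0 .$$

Between two failures with index $j$ there is a success with index $j+1$, so their times differ by at least $\tau_{j+1}$. Before the first of them no index exceeds $j$, so it occurs at $t=0$ or at some $t\ge\tau_j$. Consequently

$$N_f\le\sum_{j\ge0}\Big(1_{\{\Theta_j(0)>1/4\}}+\frac1{\tau_{j+1}}\int_0^{t_*}1_{\{\Theta_j(t)>1/4\}}\,dt\Big).$$

The integrand is jointly measurable in $(c,t)$, because $\Theta_j$ is continuous on the open set where it is finite. Taking expectations gives

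$$\mathbb E N_f\le CV(1+t_*)\sup_{t\ge0}\sum_{j\ge0}\delta_j^{-1}\,\mathbb P\big(\Theta_j(t)>1/4\big).$$

Fix $t$. If $\Theta_j(t)>1/4$, one of its two terms exceeds $1/8$. Markov's inequality, Corollary 1 and $\omega>2$ yield

$$\sum_j\delta_j^{-1}\,\mathbb P(T_{\eta_j}>\gamma/8)\le\frac C{\delta_0}\sum_j(2/\omega)^j\le\frac C{\delta_0}.$$

For the second term we sum the geometric series before taking expectations:

$$\mathbb E\sum_j\delta_j^{-1}1_{\{\delta_j^{-1}<8M\|H^{-1}\|\}}\le16M\,\mathbb E\|H^{-1}\|\le CMR\sqrt n/\sigma .$$

With (4.3) we arrive at

$$\mathbb E\,k^*\le CV(1+t_*)\big(\delta_0^{-1}+MR\sqrt n/\sigma\big).\tag{4.4}$$

In particular, $k^*$ is almost surely finite. Inserting $\delta_0$, $\kappa$, $M$ and $V$ gives (4.2). Here we use $q<2$ and $V\le C\sqrt m$ in case S, and $n<m$ in case E. ■

The table in Section 1 follows from (4.2) and (2.5). For linear constraints the bounds contain no condition number of the constraint matrix, and $R$ does not appear in them.

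At the price of a larger exponent, the test in Step 3 can be dropped. This gives the algorithm of [1], now with a quantified reduction factor.

**Corollary 2** *In case L let $\vartheta\in(0,1)$ and $X:=C_2mV(1+t_*)/(\vartheta\sigma)$ with a sufficiently large constant $C_2$. Take $\eta_0:=X^{-2/(2-q)}$ and $\nu:=e^{-\tau_0}$. Start with $|x_0-x(s_0)|_{s_0}\le\beta\delta_0$ and make one Newton step at each level $s_k=\nu^ks_0$. With probability at least $1-\vartheta$, a point satisfying (4.1) is obtained after*

$$\lceil t_*/\tau_0\rceil\le CV(1+t_*)X^{q/(2-q)}$$

*steps.*

**Proof:** By Corollary 1 and a union bound, the probability that $\Theta_0(x(s_k),s_k)>1/2$ at one of these levels is at most $CV(1+t_*)m\eta_0^{1-q/2}/\sigma\le\vartheta$. Outside this event the initial ball is regular by Theorem 2 (ii). The induction in the preceding proof then shows that every iteration of the adaptive algorithm is a success with $j=0$. Hence the two algorithms coincide. ■

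A starting point can be produced by the same method, after a regularization of the size of the target accuracy. Put $L:=1$ in cases L and E.

**Corollary 3** *Under the assumptions of Theorem 3, let $\|\nabla f_c(\hat x)\|\le L_0$ for $c\in\mathcal C$. Set*

$$\theta_1:=\varepsilon/R^2,\qquad\theta_0:=C_3(mL+L_0)^2/(s_0\delta_0^2)$$

*with a sufficiently large constant $C_3$. For the objective $f+\frac{\theta_1}2\|x-\hat x\|^2$, a point as required in Step 1 can be computed from $\hat x$. The expected number of Newton steps is bounded by (4.4) with $V=Cs_0^{-1/2}$ and $t_*=\ln(\theta_0/\theta_1)$. The subsequent output satisfies (4.1) for the objective $f_c$.*

**Proof:** Keep $s=s_0$ and add $\frac\theta2\|x-\hat x\|^2$ to $f$. Run the algorithm with $\theta$ in the role of the decreasing parameter, shortening the last step so that it ends at $\theta_1$.

All assumptions, and hence Lemma 1 and Corollary 1, hold uniformly in $\theta$. Replacing $\theta$ by $\theta e^{-\tau}$ changes $H$ by a factor between $e^{-\tau}$ and $1$, so Lemma 2 persists. The Lagrangian is now $\theta$-strongly convex. This adds $\frac\theta2\|x-\hat x\|^2$ to the left side of (2.4), so $\theta\|x-\hat x\|^2\le C$ on the path. From $H\dot x=\theta(x-\hat x)$ and $H\succeq\theta I$ we get $|\dot x|_{x,s_0}\le Cs_0^{-1/2}$. Thus the proofs of Theorems 2 and 3 apply with this value of $V$.

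It remains to check the start. The point $\hat x$ is admissible, and at $\theta=\theta_0$ we have $\Theta_0\le CmL^2/(s_0\theta_0)\le1$. The gradient of $F/s_0$ at $\hat x$ has dual local norm at most $C(mL+L_0)/\sqrt{s_0\theta_0}\le\beta\delta_0/5$. By Lemma 2 and Taylor's formula, the minimizer lies within local distance $\beta\delta_0/2$ of $\hat x$. By Lemma 2 again, the ball of radius $\beta\delta_0$ about the minimizer is regular and contains $\hat x$.

The remaining regularization is nonnegative and at most $\varepsilon/2$ on $G$, which proves the last statement. ■

For $s_0=1/(C_0m)$ this initial phase has $V=C\sqrt m$. In case S it thus changes only the logarithmic factor in (4.2). The logarithmic dependence on $m$ in case E applies to the main phase only.

## 5 Sharpness of the dependence on the perturbation

Let $K\ge2$. A point $x\in B$ is called *$K$-central at level $s$* if, for some minimizer $x(s)$,

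$$K^{-1}\le\frac{u_i(x,s)+\sigma}{y_i(s)+\sigma}\le K\qquad\forall i.$$

By (3.6) and $\eta_0\le\sigma$, each segment $[x_k,x_{k+1}]$ in Theorem 3 consists of points that are $2$-central at level $s_k$.

As in [3], we bound the number of segments of any polygonal curve in such a neighborhood. The example iterates a folding map. This device is known from [6] and [20], and it was used for smoothed lower bounds on the simplex method in [13].

**Theorem 4** *Let $\psi$ belong to a power barrier with $p>0$, to the exponential penalty, or to a power loss with $p>2$. Let $q$ be as listed in Section 2, and let $K\ge2$. There is a constant $C=C(\psi,K)$ such that for every sufficiently small $\sigma$ there is a linear program with $m\le C\ln(1/\sigma)$ constraints and the following properties.*

*(i) It belongs to case L and satisfies A1 and A2 with $\mathcal C=\{\|c\|_\infty\le\sigma\ln(1/\sigma)\}$.*

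*(ii) Let $c\in\mathcal C$ and $s_0=1/(C_0m)$. Consider a polygonal curve each of whose points is $K$-central at some level in $(0,s_0]$. If it starts at level $s_0$ and ends at a level $s\le s_0/C$, then it has at least*

$$\sigma^{-q/2}\big/\ln^C(1/\sigma)$$

*segments.*

**Proof:** Put $\Lambda:=\ln(1/\sigma)$ and $D:=\Lambda^{4/q}$. Define $\lambda,\alpha>0$ by

$$\lambda^q=\frac{1-2/\Lambda}{4+4/\Lambda},\qquad\alpha=(2+2/\Lambda)\lambda^{q-1},\qquad\text{so that}\qquad\alpha\lambda=\frac12-\frac1\Lambda .$$

With a small constant $\zeta\le1/(8K)$ and a number $A_0\in(0,D]$, both fixed below, let

$$\pi_l:=\zeta\lambda^l/D,\qquad A_l:=A_0\lambda^{(q-1)l}.$$

Let $N$ be the largest index with $\pi_N\ge\sigma\Lambda^3$. Then $N\le C\Lambda$. From $\lambda^q\ge(1-3/\Lambda)/4$ and $\pi_{N+1}<\sigma\Lambda^3$ we obtain

$$2^N\ge\sigma^{-q/2}\Lambda^{-C}.\tag{5.1}$$

Set $\iota:=-1$ for the power loss and $\iota:=1$ otherwise. In the variables $x=(v,z_0,\dots,z_N)$ consider

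$$3\pi_0z_0+\sum_{l=1}^N\pi_lz_l\to\min$$

subject to

$$D|v|\le z_0+2\iota A_0,\qquad\alpha|z_{l-1}|\le z_l+(1+1/\Lambda)A_l\quad(1\le l\le N),\qquad z_N\le U.$$

Each inequality with a modulus stands for a pair of linear constraints. These are normalized by division by $D':=\sqrt{1+D^2}$ or $\alpha':=\sqrt{1+\alpha^2}$, respectively. The feasible set is bounded, and $m=2N+3$.

*Normalization.* For small $\sigma$ the set $\mathcal C$ has probability at least $1/2$. Its elements have entries of size at most $\pi_N/\Lambda^2$. Define $\hat x$ by

$$\hat v=0,\qquad\hat z_0=D'+2A_0,\qquad\hat z_l=\alpha\hat z_{l-1}+\alpha' .$$

This point satisfies A1 once $U\ge\hat z_N+1$. Since $\alpha\lambda\le1/2$, we have $\sum_l\pi_l\hat z_l\le C\zeta$.

On $G$ we have $z_l\ge-2A_l$ and $z_0\ge D|v|-2A_0$, while $\pi_lA_l\le\zeta4^{-l}$. Thus $f_c\ge-C\zeta$ on $G$. These two constants do not depend on $\zeta$, $A_0$ or $U$. We fix $\zeta$ so small that A2 holds; later constants may depend on $\zeta$.

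By Lemma 1, $x(s)$ violates each constraint by at most $1$, and $f_c(x(s))\le f_c(\hat x)+C$. The termwise lower bounds just used, adjusted for this violation, bound the coordinate $z_N$ of $x(s)$ from above independently of $U$, $s\le s_0$ and $c\in\mathcal C$. We choose $U$ last, and so large that the multiplier of $z_N\le U$ never exceeds $\sigma$.

*The multipliers.* Let $y_l^\pm$ be the multipliers of the $l$-th pair at $x(s)$. Put $P_0:=(y_0^++y_0^-)/D'$, $P_l:=(y_l^++y_l^-)/\alpha'$ for $1\le l\le N$, and $P_{N+1}:=0$. Stationarity in $z_l$ gives

$$|P_l-\pi_l|\le\alpha P_{l+1}+\pi_l/\Lambda,\qquad1\le l\le N .$$

Since $2\alpha\pi_{l+1}=(1-2/\Lambda)\pi_l$, backward induction yields

$$\pi_l/\Lambda\le P_l\le2\pi_l,\qquad1\le l\le N.\tag{5.2}$$

In the same way $|P_0-3\pi_0|\le\pi_0$. Stationarity in $v$ gives $|y_0^+-y_0^-|\le2\sigma\Lambda$. Hence $y_0^\pm\in[\zeta/2,3\zeta]$ for small $\sigma$.

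*The central points.* Let $x$ be $K$-central at a level $s\le s_0$. Then $u_0^\pm\in[\zeta/(4K),1/2]$. The two residuals $r_0^\pm$ therefore lie in a fixed compact interval of numbers of sign $-\iota$. Adding them, we find a constant $a\in(0,1)$, independent of $A_0$, with

$$aDs\le\iota z_0+2A_0\le Ds/a .$$

Choose $A_0:=aDs_0/3$ and write $\bar z_l:=z_l/A_l$. Then $\iota\bar z_0\ge1$ if $s=s_0$, and $\iota\bar z_0\le-1$ if $s\le a^2s_0/3$.

For $l\ge1$, (5.2) and $\sigma\le\pi_l/\Lambda^3$ show that the larger of $u_l^\pm$ lies between $\pi_l/(C\Lambda)$ and $C\pi_l$. Now $|\psi^{-1}(u)|$ equals $u^{q-1}$ for the power functions and $|\ln u|$ for the exponential penalty. Hence the larger residual of the pair has modulus at most $C\Lambda\pi_l^{q-1}$. For small $\sigma$ this means

$$\Big|\bar z_l-\Big(2+\frac2\Lambda\Big)|\bar z_{l-1}|+1+\frac1\Lambda\Big|\le\frac{Cs_0\Lambda\pi_l^{q-1}}{A_l}\le C\Lambda D^{-q}\le\frac1\Lambda .$$

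At every point of the curve, therefore, $|\bar z_{l-1}|\ge1$ implies $\bar z_l\ge1$, and $\bar z_{l-1}=0$ implies $\bar z_l\le-1$.

*Counting.* Along the curve, $\bar z_0$ passes at least once between the half-lines $[1,\infty)$ and $(-\infty,-1]$. By the intermediate value theorem, each such passage of $\bar z_{l-1}$ produces two passages of $\bar z_l$. Thus $\bar z_N$ makes $2^N$ passages in alternating directions. It is affine on each segment, so there are at least $2^N$ segments. Now (5.1) completes the proof. ■

**Remark 1** Apart from Corollary 2, the upper bounds concern the adaptive rule of Section 4, and they all refer to the perturbed problem (1.1). The quadratic loss is not covered: its Hessian is discontinuous, and for $q=2$ the geometric series in the proof of Theorem 3 diverges. We do not know whether the factor $\sigma^{-1}$ in case S, or the powers of $m$ and $n$, are optimal. □
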